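\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\abs#1{\left|#1\right|}
\def\norm#1{\left\|#1\right\|}
\def\ip#1#2{\left\langle #1,#2\right\rangle}
\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\calV{\mathcal{V}}
\def\one{\mathbf{1}}
\def\mom{\mathrm{Mom}}
\def\sub{\mathrm{Sub}}

\title{PSPACE-Completeness of Minimizing the High Moments and the Subgaussian Constant of a Randomly Signed Sum of Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_1,\ldots,v_n\in\mathbb{R}^d$ have Euclidean norm at most $1$. We look for a random signing $x\in\{\pm1\}^n$ with mean zero such that $\sum_i x(i)v_i$ has light tails in every direction. The Gram-Schmidt Walk makes this sum $1$-subgaussian, so its squared $L_q$ norm in each direction is at most $(1+o(1))q/e$ as $q\to\infty$. Minimizing the second moment is known to be NP-hard, although some optimal distribution always has polynomial support.

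We show that minimizing the tails is PSPACE-complete in two senses. First, when the even integer $q$ is part of the input, in unary, it is PSPACE-complete for every fixed $\eps\in(0,1/2)$ to tell whether the optimal squared $L_q$ norm is at most $q^{-1/\eps}$ or at least $(1-\eps)q/e$. The constant $1/e$ is best possible. Second, for every fixed $\delta>0$, it is PSPACE-complete to tell whether the optimal subgaussian variance parameter is at most $1/4$ or at least $1/4+n^{-\delta}$. Consequently, unless the polynomial hierarchy collapses, there are instances whose optimal $q$th moment is nearly zero, but on which no polynomial-size sampler improves the guarantee of the Gram-Schmidt Walk by a factor $1-\eps$, even with unlimited preprocessing.
\end{abstract}

\section{Introduction}

Let $\calV=v_1,\ldots,v_n$ be a list of vectors in $\mathbb{R}^d$ of Euclidean norm at most $1$, and let $V$ be the matrix with these columns. A \emph{design} is a random $x\in\{\pm1\}^n$ with $\E[x]=0$. We measure the signed sum $w=Vx$ by
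\[
\mom_q(w)\defeq\max_{\norm{\theta}\le1}\big(\E\ip{\theta}{w}^q\big)^{2/q}
\quad\text{for even }q\ge2,
\]
and by its subgaussian variance parameter
\[
\sub(w)\defeq\min\big\{\sigma^2:\ \E e^{\ip{\theta}{w}}\le e^{\sigma^2\norm{\theta}^2/2}\text{ for all }\theta\in\mathbb{R}^d\big\}.
\]
Let $C_q(\calV)$ and $S(\calV)$ be the minima of $\mom_q(Vx)$ and $\sub(Vx)$ over all designs. Note that $\mom_2(w)$ is the operator norm of the covariance of $w$.

Dadush, Garg, Lovett, and Nikolov \cite{DGLN19} reduced the constructive form of Banaszczyk's theorem to sampling subgaussian signed sums. The Gram-Schmidt Walk of Bansal, Dadush, Garg, and Lovett \cite{BDGL18} samples such sums in polynomial time. Harshaw, S\"avje, Spielman, and Zhang \cite{HSSZ24} proved that it achieves $\sub(Vx)\le1$, and they used this bound to obtain confidence intervals in randomized experiments. Guo, Spielman, and Zhang \cite{GSZ26} recently gave another subgaussian design, an Ising model. Since $\abs{y}^q\le(\sqrt q/e)^qe^{\sqrt q\abs{y}}$, the output of the walk satisfies
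\begin{equation}\label{eq:gsw}
\mom_q(Vx)\le4^{1/q}\cdot q/e .
\end{equation}

These are worst-case guarantees. Zhang \cite{Zha22} asked whether one can approach the optimal covariance of a given instance, and proved that separating $C_2(\calV)=0$ from $C_2(\calV)=\Omega(1)$ is NP-hard. That paper and the work of Rao and Zhang \cite{RZ25} also treat signings with nonzero means. NP-hardness is likewise known for Spencer's and Weaver's problems \cite{CNN11,SZ22}, and linear discrepancy is $\Pi_2^p$-hard to approximate \cite{Man21}.

For the covariance, the only difficulty is to \emph{find} a good design. By Carath\'eodory's theorem, some optimal design is a mixture of $O(d^2)$ pairs $\pm x$. So the gap problem lies in NP, and an experimenter who has found this short list can sample from it cheaply. The argument fails for the subgaussian version of the problem, which \cite{Zha22} mentions as the stronger one. We ask whether a design with nearly optimal tails must have a short description at all. Under a standard assumption, we show that it need not have a small sampling circuit.

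\begin{theorem}\label{thm:main1}
Fix $\eps\in(0,1/2)$. Given a list $\calV$ of rational vectors of Euclidean norm at most $1$ and an even integer $q\ge2$ in unary, it is PSPACE-complete to distinguish $C_q(\calV)\le q^{-1/\eps}$ from $C_q(\calV)\ge(1-\eps)q/e$.
\end{theorem}

By \eqref{eq:gsw}, the constant $1/e$ is best possible as $q\to\infty$. The lower threshold cannot be replaced by $0$ unless $\mathrm{NP}=\mathrm{PSPACE}$, because $C_q(\calV)=0$ just says that some signed sum vanishes. In our instances $q=n^{\Omega(1)}$, with an exponent depending on $\eps$; we claim nothing new for fixed $q$. The second theorem has no moment parameter.

\begin{theorem}\label{thm:main2}
Fix $\delta>0$. Given a list $\calV$ of $n$ rational vectors of Euclidean norm at most $1$, it is PSPACE-complete to distinguish $S(\calV)\le1/4$ from $S(\calV)\ge1/4+n^{-\delta}$.
\end{theorem}

The gap here tends to zero. We do not know whether a constant gap is PSPACE-hard. For both $C_q$ and $S$, the strongest earlier hardness we know of is the NP-hardness inherited from \cite{Zha22}.

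A circuit \emph{samples} a design if its output on uniformly random input bits has the distribution of the design. The circuit may depend on the instance in an arbitrary way.

\begin{corollary}\label{cor:sampler}
Assume $\mathrm{PSPACE}\ne\Sigma_4^p$. Fix $\eps\in(0,1/2)$, $\delta>0$, and a polynomial $p$. Call a design \emph{succinct} if it is sampled by a circuit of size at most $p(\text{length of the instance})$.
\begin{enumerate}
\item There are infinitely many $(\calV,q)$ with $C_q(\calV)\le q^{-1/\eps}$ on which every succinct design has $\mom_q(Vx)>(1-\eps)q/e$.
\item There are infinitely many $\calV$ with $S(\calV)\le1/4$ on which every succinct design has $\sub(Vx)>1/4+n^{-\delta}$.
\end{enumerate}
\end{corollary}

\paragraph*{Proof ideas.}
We start from the interactive proof for PSPACE \cite{Sha92,She92}. An honest prover's messages are independent of the verifier's later coins, whereas every accepted transcript for a false statement predicts those coins. A similar property underlies the soundness against no-signaling provers shown by Ito, Kobayashi, and Matsumoto \cite{IKM09}. We arrange that a good design must sample accepted transcripts, and that a prediction produces a heavy tail.

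For Theorem \ref{thm:main1}, we feed the verifier all outputs of a Nisan--Wigderson generator \cite{NW94} built on a random table. As in Trevisan's extractor \cite{Tre01}, a predictor then correlates with the whole table after reading only $q$ of its entries. Guessing these entries costs only a constant factor in the $L_q$ norm. For Theorem \ref{thm:main2}, we put transcripts on the edges of a hypercube, so that the constraints on the moment generating function are tightest near the vertices. Both proofs use random keys from a small-bias code to keep honest sums spread out, and a parity gadget to turn circuits into vectors of norm at most $1$. The upper bounds follow the use of parallel linear programming in \cite{FIKU08,Ito09}.

\paragraph*{Organization of the rest of the paper.}
Section \ref{sec:prelim} fixes notation and defines the problem we reduce from. Section \ref{sec:encode} encodes circuits by signed sums. Sections \ref{sec:proof1} and \ref{sec:proof2} prove the hardness in Theorems \ref{thm:main1} and \ref{thm:main2}. Section \ref{sec:upper} proves membership in PSPACE and Corollary \ref{cor:sampler}.

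\section{Preliminaries and Notations}\label{sec:prelim}

All reductions are deterministic, many-one, and run in polynomial time. The polynomials and implied constants may depend on $\eps$ and $\delta$.

\subsection{Matrices and Vectors}

We write $[k]=\{1,\ldots,k\}$, $y_+=\max(y,0)$, and $e_a$ for the $a$th standard basis vector. We treat matrices as vectors, so $\norm{\Theta}$ is the Frobenius norm. We set $c\otimes t=ct^\top$, so that $\ip{\Theta}{c\otimes t}=\ip{\Theta^\top c}{t}$.

For a real random variable, $\norm{Y}_q=(\E\abs{Y}^q)^{1/q}$. Khintchine's inequality gives $\norm{\ip{a}{r}}_q\le\sqrt q\norm{a}$ for a uniform sign vector $r$. Hoeffding's lemma gives $\E e^Y\le e^{c^2/2}$ if $\E Y=0$ and $\abs Y\le c$. Multiplying any random signing by one independent uniform sign yields a design, its \emph{symmetrization}.

\subsection{Codes and Set Families}

Given integers $\kappa,L\ge1$, small-bias codes \cite{AGHP92} provide unit vectors $c_\omega$, indexed by \emph{keys} $\omega\in\{0,1\}^\kappa$, such that
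\[
\abs{\ip{c_\omega}{c_{\omega'}}}\le\frac1{2L^2}\qquad(\omega\ne\omega').
\]
Each $c_\omega$ is computable in time $\mathrm{poly}(\kappa,L)$ and lies in $\{\pm2^{-j}\}^{4^j}$ for a common $j$. We call this a \emph{$(\kappa,L)$-code}. A key is \emph{heavy} for a matrix $\Theta$ if $\norm{\Theta^\top c_\omega}>\norm{\Theta}/L$.

\begin{claim}\label{clm:heavy}
Every $\Theta$ has fewer than $2L^2$ heavy keys.
\end{claim}
\begin{proof}
The Gram matrix of any $2L^2$ codewords has eigenvalues at most $2$, by Gershgorin's theorem. Hence the sum of $\norm{\Theta^\top c_\omega}^2$ over these codewords is at most $2\norm{\Theta}^2$, and they cannot all be heavy.
\end{proof}

\begin{theorem}[\cite{NW94}]\label{thm:nw}
Fix an integer $k\ge1$. Given $R=2^b$, one can construct in time $R^{O(1)}$ sets $T_1,\ldots,T_R\subseteq[\ell]$, where $\ell=O(b)$, such that $\abs{T_i}=kb$ and $\abs{T_i\cap T_j}\le b$ for $i\ne j$.
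\end{theorem}

\subsection{The Transcript Problem}

Deciding quantified CNF formulas remains PSPACE-hard when each variable occurs at most three times. Indeed, one can replace the occurrences of a variable by innermost existential copies, and join these copies and the variable by a cycle of implications. For such formulas the standard interactive proof has the following form.

\begin{theorem}[\cite{Sha92,She92}]\label{thm:ip}
For such a formula and a finite field $\mathbb F$, there is a polynomial-time verifier using $R_0$ rounds, where $R_0$ is polynomial in the length of the formula and independent of $\mathbb F$. In round $j$ the prover sends a univariate polynomial $f_j$ of degree at most $3$, and the verifier replies with $\beta_j\in\mathbb F$. There are polynomials $f_j^*$ of degree at most $3$, depending only on the formula and $\beta_1,\ldots,\beta_{j-1}$, such that:
\begin{enumerate}
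\item If the formula is true, the messages $f_j^*$ are accepted for all choices of the $\beta_j$.
\item If it is false, every accepted transcript has a round $j$ with $f_j\ne f_j^*$ and $f_j(\beta_j)=f_j^*(\beta_j)$.
\end{enumerate}
\end{theorem}

An instance of the \emph{Transcript problem} is a number $R=2^b$ and a circuit of size $R^{O(1)}$ that accepts or rejects pairs $(r,a)\in\{\pm1\}^R\times[R]^R$. Write $r_{<i}=(r_1,\ldots,r_{i-1})$. The instance is \emph{causal} if there is a map $a^*$ such that $(r,a^*(r))$ is accepted for every $r$, and $a_i^*(r)$ depends only on $r_{<i}$. It is \emph{predictive} if there are functions $g_i:\{\pm1\}^{i-1}\times[R]\to[-1,1]$ with
\begin{equation}\label{eq:predict}
\sum_{i=1}^R r_i\,g_i(r_{<i},a_i)\ge1\qquad\text{for every accepted }(r,a).
\end{equation}
The functions $a^*$ and $g_i$ appear only in the analysis, and our reductions never compute them.

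\begin{lemma}\label{lem:transcript}
It is PSPACE-hard to distinguish causal instances from predictive instances.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:ip} with $\abs{\mathbb F}$ the least power of $2$ that is at least $6R_0$. Let $R$ be the least power of $2$ exceeding $\abs{\mathbb F}^4$ and the length of the formula. Encode $\beta_1,\ldots,\beta_{R_0}$ by consecutive intervals $I_1,\ldots,I_{R_0}$ of bits of $r$, and encode polynomials by elements of $[R]$. Accept $(r,a)$ if, for each $j$, all $a_i$ with $i\in I_j$ encode the same polynomial $f_j$, and the verifier accepts the resulting transcript. A true formula gives a causal instance.

Suppose the formula is false. Let $\phi_{j,f}(r)$ be the indicator that $f\ne f_j^*$ and $f(\beta_j)=f_j^*(\beta_j)$. Revealing the bits in $I_j$ one at a time gives
\[
\phi_{j,f}(r)=\E[\phi_{j,f}\mid\beta_1,\ldots,\beta_{j-1}]+\frac12\sum_{i\in I_j}r_i\,g_i(r_{<i},f),
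\]
where expectations are over uniform bits and
\[
g_i(r_{<i},f)=\E[\phi_{j,f}\mid r_{<i},r_i=1]-\E[\phi_{j,f}\mid r_{<i},r_i=-1]\in[-1,1].
\]
Set all remaining values of the $g_i$ to $0$. The first term of the expansion is at most $3/\abs{\mathbb F}\le1/(2R_0)$. An accepted pair has $\sum_j\phi_{j,f_j}(r)\ge1$, and \eqref{eq:predict} follows.
\end{proof}

By padding the formula, we assume throughout that $R$ is sufficiently large.

\section{Encoding Circuits by Signed Sums}\label{sec:encode}

An \emph{encoded map} consists of a Boolean circuit of fan-in two, which accepts or rejects its input $s$, and a rational matrix $\Gamma$. Its value $t(s)$ is $\Gamma$ times the $0/1$ vector of wire values on input $s$. Its size is its description length plus the largest absolute entry of $\Gamma$. Any polynomial-time map whose entries are polynomially bounded rationals with a known common denominator can be encoded in polynomial size: the circuit computes the binary digits of the positive and negative parts of the numerators.

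\begin{lemma}\label{lem:encode}
Fix an integer $P\ge2$, and let $B$ be the least common multiple of the odd numbers in $[P]$. Given an encoded map and positive integers $D,U$ in unary, one can construct in polynomial time a list of rational vectors of norm at most $1$. Their coordinates form one \emph{main block} and several \emph{check blocks} of $D$ coordinates each, and the following hold.
\begin{enumerate}
\item[(a)] For every accepted $s$, some signed sum has main block $t(s)$ and all check blocks zero.
\item[(b)] Say that a check block \emph{fires} if all its entries have absolute value at least $P/(P+1)$. If no check block of a signed sum fires, then its main block is within distance $1/U$ of
\[
\lambda_1t(s^1)+\cdots+\lambda_kt(s^k),
\]
where $1\le k\le B$, the $s^j$ are distinct accepted inputs, and the $\lambda_j\in[-1,1]$ are nonzero integer multiples of $1/B$.
\end{enumerate}
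\end{lemma}

The check blocks will use the fact that a sum of $k$ signs lies in $k+2\mathbb Z$.

\begin{claim}\label{clm:odd}
Let $G\ge P$ be an integer and $h\in[-1,1]$. Suppose that $\mathrm{dist}(kh,k+2\mathbb Z)<P/(P+1)$ for all $k\in[PG]$. Then $h$ is within $1/G$ of an odd multiple of $1/B$ in $[-1,1]$.
\end{claim}
\begin{proof}
Put $\xi=(1-h)/2$. The hypothesis says that the points $k\xi$ modulo $1$ avoid the closed arc of length $1/(P+1)$ centered at $1/2$. By Dirichlet's theorem there are coprime integers $a,b$ with $0\le a\le b$, $1\le b\le P$ and $\abs{b\xi-a}\le1/(P+1)$. The points $0,b\xi,\ldots,Gb\xi$ move around the circle in steps of length $\abs{b\xi-a}$, so they cannot jump over the arc. Hence $\abs{b\xi-a}<1/(2G)$.

If $b$ were even, then $a$ would be odd and $(b/2)\xi$ would lie in the arc. So $b$ is odd and divides $B$. The number $1-2a/b$ is as required.
\end{proof}

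\begin{proof}[Proof of Lemma \ref{lem:encode}]
We use long codes \cite{BGS98} of partial assignments, with consistency equations as in \cite{SA90}. The circuit is described by constraints on at most three wires each: one for each gate, and one requiring acceptance.

For each set $J$ of at most $3B$ wires and each $f:\{0,1\}^J\to\{\pm1\}$, introduce a variable $h_{J,f}$. For $\alpha\in\{0,1\}^J$, let $f_\alpha$ equal $1$ at $\alpha$ and $-1$ elsewhere, and define the linear form $\lambda_J(\alpha)=(h_{J,\one}+h_{J,f_\alpha})/2$. Consider the equations
\begin{align}
h_{J,f}&=\textstyle\sum_\alpha f(\alpha)\lambda_J(\alpha),\label{eq:long}\\
\lambda_I(\alpha)&=\textstyle\sum_{\alpha'\text{ extending }\alpha}\lambda_J(\alpha')&&\text{for }I\subseteq J,\label{eq:marg}\\
\lambda_J(\alpha)&=0&&\text{if $\alpha$ violates a constraint contained in $J$.}\label{eq:gate}
\end{align}
There are polynomially many of them. After doubling, each has the form $E(h)=0$ with integer coefficients. Give the main block the value $\Gamma\cdot(\lambda_{\{i\}}(1))_i$. Choose a polynomially large $G\ge P$ such that changing all variables by at most $1/G$ changes each $E(h)$ by at most $1/(2B)$, and changes the main block by at most $1/U$ in norm. There are two kinds of check blocks.
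\begin{enumerate}
\item For each equation, there is a block whose $D$ entries all equal $2B\,E(h)$.
\item For each $(J,f)$ and each $k\in[PG]$, there is a block in which every entry is a sum of $k$ fresh signs minus $kh_{J,f}$. No fresh sign is used twice.
\end{enumerate}
Finally, replace each $h_{J,f}$ by the average of $W$ signs of its own. All coordinates are now linear forms in signs, and this defines $V$. The column of a fresh sign is a standard basis vector. The other columns have norm at most $1$ for a polynomially large $W$.

For (a), set every sign associated with $(J,f)$ equal to $f(\alpha)$, where $\alpha$ lists the values of the wires in $J$ on input $s$. Then $\lambda_J$ is the point mass at $\alpha$, all check blocks vanish, and the main block is $t(s)$.

For (b), suppose no block fires. By Claim \ref{clm:odd} we can round $h$, within $1/G$ in each entry, to a vector $\tilde h$ of odd multiples of $1/B$ in $[-1,1]$. If $E(\tilde h)\ne0$, then $\abs{E(h)}\ge1/B-1/(2B)$ and a block fires. So $\tilde h$ satisfies all the equations. From now on evaluate $\lambda_J$ at $\tilde h$. Its values are integer multiples of $1/B$. By \eqref{eq:long},
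\[
\sum_\alpha\abs{\lambda_J(\alpha)}\le1\qquad\text{and}\qquad\sum_\alpha\lambda_J(\alpha)=\tilde h_{J,\one}\ne0.
\]
Thus the support of $\lambda_J$ has between $1$ and $B$ elements.

We glue these short lists together; see \cite{BK22} for related arguments. Start with $J=\emptyset$, and add at most three wires to $J$ whenever this enlarges the support. The process stops with $\abs J\le3(B-1)$. Let $\abs I\le3$. By \eqref{eq:marg}, each $\alpha$ in the support of $\lambda_J$ has an extension in the support of $\lambda_{J\cup I}$. The latter support is no larger, so this extension is unique, it has the same weight as $\alpha$, and these extensions exhaust the support.

By \eqref{eq:marg} again, for $i\in I$ the extension of $\alpha$ to $J\cup I$ restricts to its extension to $J\cup\{i\}$. So the extensions of $\alpha$ form one assignment $z^\alpha$ to all wires. By \eqref{eq:gate}, $z^\alpha$ is the computation on an accepted input. Distinct $\alpha$ give distinct computations and hence distinct inputs. Moreover, $\lambda_{\{i\}}(1)=\sum_\alpha\lambda_J(\alpha)z^\alpha(i)$ for each wire $i$. Multiplying by $\Gamma$ proves (b).
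\end{proof}

\section{Proof of Hardness in Theorem \ref{thm:main1}}\label{sec:proof1}

Given a Transcript instance with $R=2^b$, we construct vectors for which $C_q$ is small in the causal case and large in the predictive case. Fix integers $K\ge1/\eps$ and $P\ge2$ with $(P/(P+1))^2\ge1-\eps/2$, and let $B$ be as in Lemma \ref{lem:encode}. Set
\[
q=R^2,\qquad M=R^{4K+7}.
\]
Take $T_1,\ldots,T_R\subseteq[\ell]$ from Theorem \ref{thm:nw} with $k=4K+7$. A \emph{table} is a function $X:\{0,1\}^{(4K+7)b}\to\{\pm1\}$; it has $M$ entries. For each \emph{seed} $z\in\{0,1\}^\ell$, it defines $r^z\in\{\pm1\}^R$ by $r_i^z=X(z|_{T_i})$.

The input $s$ of our encoded map is a binary string describing
\begin{enumerate}
\item a table $X$,
\item a vector $a^z\in[R]^R$ for each seed $z$, and
\item a polynomial $\pi$ of degree less than $q$ over the field with $4^q$ elements.
\end{enumerate}
Its length is $R^{O(1)}$. We accept $s$ if $(r^z,a^z)$ is accepted for every seed.

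A \emph{slice} is a pair $y=(i,Z)$, where $i\in[R]$ and $Z$ is the set of $M$ seeds with some fixed values outside $T_i$. Define
\[
t_y(s)\defeq\big(r_i^z\,e_{a_i^z}\big)_{z\in Z}\in\mathbb R^{MR},
\qquad
A_y\defeq\{z|_{T_j}:\ z\in Z,\ j<i\}.
\]
Since $\abs{T_i\cap T_j}\le b$, we have $\abs{A_y}\le R2^b=q$. The restriction $X|_{A_y}$ determines $r_{<i}^z$ for every $z\in Z$.

A \emph{label} is a triple $\nu=(y,J,\alpha)$, where $y$ is a slice, $J$ is a set of at most $B$ bit positions of $s$, and $\alpha\in\{0,1\}^J$. The number $L$ of labels is $R^{O(1)}$, so we may identify them with distinct field elements. Take a $(2q,L)$-code, and identify its keys with the field elements. The vector $t(s)$ has one part for each label:
\[
t(s)_\nu\defeq q^{-K}\,\one[s|_J=\alpha]\ c_{\pi(\nu)}\otimes t_y(s).
\]
Let $\calV$ be the list given by Lemma \ref{lem:encode} with $D=q^2$ and $U=1$.

\medskip
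Suppose the instance is causal. Choose $X$ and $\pi$ uniformly and independently, and put $a^z=a^*(r^z)$. The resulting $s$ is always accepted, and each $t_y(s)$ depends only on $X$.

\begin{claim}\label{clm:slice}
For every slice $y$ and vector $\theta$, we have $\norm{\ip{\theta}{t_y(s)}}_q\le2\sqrt q\norm\theta$.
\end{claim}
\begin{proof}
Let $y=(i,Z)$ and condition on $X|_{A_y}$. This fixes $a_i^z$ for all $z\in Z$, and
\[
\ip{\theta}{t_y(s)}=\sum_{z\in Z}X(z|_{T_i})\,\theta(z,a_i^z).
\]
The strings $z|_{T_i}$ are distinct. At most $q$ of them lie in $A_y$, and their terms total at most $\sqrt q\norm\theta$ in absolute value, by Cauchy--Schwarz. The other terms have independent uniform signs, so Khintchine's inequality applies to them.
\end{proof}

\begin{claim}\label{clm:whole}
If $\norm\Theta\le1$, then $\norm{\ip{\Theta}{t(s)}}_q\le3q^{1/2-K}$.
\end{claim}
\begin{proof}
Write $\Theta=(\Theta_\nu)_\nu$, and let $H$ be the number of labels $\nu$ such that $\pi(\nu)$ is heavy for $\Theta_\nu$. We have
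\[
\abs{\ip{\Theta}{t(s)}}\le q^{-K}\sum_{\nu=(y,J,\alpha)}\abs{\ip{\Theta_\nu^\top c_{\pi(\nu)}}{t_y(s)}}.
\]
Condition on $\pi$. By the triangle inequality and Claim \ref{clm:slice}, the right side has $L_q$ norm at most
\[
2q^{1/2-K}\sum_\nu\norm{\Theta_\nu^\top c_{\pi(\nu)}}\le2q^{1/2-K}(1+H).
\]
The keys $\pi(\nu)$ are uniform and $q$-wise independent, so $\E(1+H)^q$ is the same as for fully independent keys. For such keys, Claim \ref{clm:heavy} gives
\[
\E(1+H)^q\le\E\,2^{qH}\le\big(1+2^q\cdot2L^2\,4^{-q}\big)^L\le2.
\]
Finally, $2\cdot2^{1/q}\le3$.
\end{proof}

Take the signing for $s$ from Lemma \ref{lem:encode}(a) and symmetrize it. This design shows that $C_q(\calV)\le9q^{1-2K}\le q^{-K}\le q^{-1/\eps}$.

\medskip
Suppose now that the instance is predictive.

\begin{claim}\label{clm:tests}
There is a set of at most $L8^q$ vectors of norm at most $1$ with the following property. Every signed sum in which no check block fires has inner product at least $q/B-1$, in absolute value, with one of them.
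\end{claim}
\begin{proof}
For a slice $y=(i,Z)$ and a table $X$, put
\[
\gamma_{y,X}=\frac1{\sqrt{MR}}\big(g_i(r_{<i}^z,a)\big)_{z\in Z,\,a\in[R]}.
\]
This vector has norm at most $1$ and depends only on $y$ and $X|_{A_y}$. For each label $\nu=(y,J,\alpha)$, key $\omega$, and restriction $X|_{A_y}$, include the vector that equals $c_\omega\otimes\gamma_{y,X}$ in part $\nu$ of the main block and is zero elsewhere. There are at most $L\cdot4^q\cdot2^q$ choices.

If no block fires, the main block is within distance $1$ of a combination $\sum_j\lambda_jt(s^j)$ as in Lemma \ref{lem:encode}(b). Let $X$ and $\pi$ be the table and polynomial of $s^1$. Sum \eqref{eq:predict} over the $2^\ell$ transcripts of $s^1$. Each pair $(i,z)$ belongs to exactly one of the $R2^\ell/M$ slices. Hence some slice $y$ contributes at least $M/R$, that is,
\[
\ip{\gamma_{y,X}}{t_y(s^1)}\ge\sqrt{M/R^3}=q^{K+1}.
\]
Form $J$ by choosing, for each $j>1$, a position where $s^j$ differs from $s^1$. Let $\nu=(y,J,s^1|_J)$. Part $\nu$ of $t(s^j)$ vanishes for $j>1$, so part $\nu$ of the combination is $\lambda_1q^{-K}c_{\pi(\nu)}\otimes t_y(s^1)$. Its inner product with $c_{\pi(\nu)}\otimes\gamma_{y,X}$ is at least $q/B$ in absolute value. Passing to the actual main block loses at most $1$.
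\end{proof}

Let $x$ be any design. First suppose that, with probability at least $1/2$, no block fires. Then one vector from Claim \ref{clm:tests} works with probability at least $1/(2L8^q)$, so
\[
\mom_q(Vx)\ge(2L8^q)^{-2/q}(q/B-1)^2=\Omega(q^2),
\]
which exceeds $q/e$ for large $R$.

Otherwise, some fixed check block fires with probability $R^{-O(1)}$. When it fires, its value $w$ has $\norm w^2\ge(1-\eps/2)D$. For $\theta$ uniform on the unit sphere of that block,
\[
\E_\theta\ip{\theta}{w}^q=\frac{(q-1)!!\,\norm w^q}{D(D+2)\cdots(D+q-2)}\ge\left(\frac qe\cdot\frac{\norm w^2}{D+q}\right)^{q/2},
\]
using $(q-1)!!\ge(q/e)^{q/2}$. Averaging over $x$ and choosing the best $\theta$ gives
\[
\mom_q(Vx)\ge R^{-O(1/q)}\Big(1-\frac\eps2\Big)\frac{q}{q+1}\cdot\frac qe\ge(1-\eps)\frac qe.
\]
Thus $C_q(\calV)\ge(1-\eps)q/e$. The hardness in Theorem \ref{thm:main1} now follows from Lemma \ref{lem:transcript}.

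\section{Proof of Hardness in Theorem \ref{thm:main2}}\label{sec:proof2}

We first create a small gap in the moment generating function, and then convert it into a gap in $S$. Given a Transcript instance, let $\rho$ be an integer with $\sqrt{5\ln R}\le\rho\le\sqrt{5\ln R}+2$. Let $m$ be a multiple of $2R$ with $e^{\rho^2}\le m\le2e^{\rho^2}$. Then $R^5\le m\le R^{5+o(1)}$. Set
\[
\Delta=\frac1{16R^4},\qquad\Lambda=2e^{-\rho^2}\Big(\frac{e^{\rho^2/2}}2\Big)^m\ge1.
\]

Split $[m]$ into $R$ groups of equal size, and mark half the coordinates of each group. For $u\in\{\pm1\}^m$, let $r_i(u)$ be the product of the coordinates in group $i$, and let $\chi(u)$ be the product of the marked coordinates. Let $\mathrm{par}(u)\in\mathbb R^2$ be $e_1$ or $e_2$ according as $u$ has an even or odd number of minus signs.

Consider an edge $\{u,u'\}$ of the cube whose direction lies in group $i$. Then $r(u)$ and $r(u')$ differ exactly in entry $i$. A \emph{decoration} of the edge is a pair $a,a'\in[R]^R$ such that $(r(u),a)$ and $(r(u'),a')$ are accepted and $a_i=a_i'$. For a decorated edge, put
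\[
\psi_u=\chi(u)\,\mathrm{par}(u)\otimes\Big(\big(1-R\cdot\one[k=i]\big)\,r_k(u)\,e_{a_k}\Big)_{k\in[R]},
\]
and define $\psi_{u'}$ in the same way from $u'$ and $a'$. Both have norm at most $R$. The \emph{point} of the decorated edge is
\[
p=\Big(\rho\,\frac{u+u'}2,\ \psi\Big),\qquad\text{where }\psi=\frac{\psi_u+\psi_{u'}}{2R}\text{ and }\norm\psi\le1.
\]

\begin{claim}\label{clm:edgeyes}
Suppose the instance is causal. Choose a uniform edge and decorate it by $a^*(r(u))$ and $a^*(r(u'))$. Then $\E e^{\ip{\theta}{p}-\norm\theta^2/2}\le\Lambda e^\Delta$ for all $\theta$.
\end{claim}
\begin{proof}
This is a decoration because $a_i^*$ depends only on $r_{<i}$. Fix a vertex $u$, and let $\psi(u,j)$ be the vector $\psi$ of its edge in direction $j$. We have $\E_j\psi(u,j)=0$ for uniform $j\in[m]$. Indeed, $\psi_u$ averages to zero because $1-R\cdot\one[k=i]$ does. As $j$ ranges over one group, only the factor $\chi(u')$ of $\psi_{u'}$ changes, and it takes both signs equally often.

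Write $\theta=(\phi,\zeta)$ and $f(u,j)=e^{\ip{\zeta}{\psi(u,j)}-\norm\zeta^2/2}$. Then $f\le e^{1/2}<2$, and $\E_jf(u,j)\le1$ by Hoeffding's lemma. Put $h_j=1/\cosh(\rho\phi_j)$ and $h_0=2e^{-\rho^2}$. For every $u$,
\[
\E_j\,h_jf(u,j)\le h_0+\frac2m\sum_j(h_j-h_0)_+\le h_0\exp\Big(\frac2m\sum_j(h_j/h_0-1)_+\Big).
\]
An edge in direction $j$ satisfies $e^{\rho\ip{\phi}{u+u'}/2}=h_j\big(e^{\rho\ip{\phi}{u}}+e^{\rho\ip{\phi}{u'}}\big)/2$. Hence
\begin{align*}
\E e^{\ip{\theta}{p}-\norm\theta^2/2}
&=\E_u\Big[e^{\rho\ip{\phi}{u}-\norm\phi^2/2}\;\E_j\,h_jf(u,j)\Big]\\
&\le h_0\prod_{j=1}^m\cosh(\rho\phi_j)\exp\Big(-\frac{\phi_j^2}2+\frac2m(h_j/h_0-1)_+\Big).
\end{align*}
Consider one factor. Write $\abs{\phi_j}=\rho-y$ with $y\le\rho$, and put $\tau=e^{\rho y-\rho^2}\le1$. Then
\[
\cosh(\rho\phi_j)e^{-\phi_j^2/2}=\tfrac12e^{\rho^2/2-y^2/2}(1+\tau^2)\qquad\text{and}\qquad h_j/h_0\le e^{\rho y}.
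\]
So the factor is at most $\frac12e^{\rho^2/2+F(y)}$, where
\[
F(y)=-\frac{y^2}2+\tau^2+\frac2m(e^{\rho y}-1)_+\le-\frac{y^2}2+3\tau.
\]
There are three ranges.
\begin{enumerate}
\item If $y\le1/\rho$, then $F(y)\le-y^2/2+4e^2/m^2+4\rho y_+/m=O(\rho^2/m^2)$.
\item If $1/\rho\le y\le\rho/2$, then $F(y)\le-1/(2\rho^2)+3e^{-\rho^2/2}<0$.
\item If $\rho/2\le y\le\rho$, then $F(y)\le-\rho^2/8+3<0$.
\end{enumerate}
The whole expression is therefore at most $\Lambda e^{O(\rho^2/m)}\le\Lambda e^\Delta$.
\end{proof}

\begin{claim}\label{clm:edgeno}
Suppose the instance is predictive. There is a random vector $\theta$ with $\norm\theta^2\le\rho^2m+1$ such that $\E_\theta\,e^{\ip{\theta}{p}-\norm\theta^2/2}\ge\Lambda e^{2\Delta}$ for the point $p$ of every decorated edge.
\end{claim}
\begin{proof}
For a vertex $v$, put
\[
\gamma_v=\chi(v)\,\mathrm{par}(v)\otimes\big(g_k(r(v)_{<k},a)\big)_{k,a\in[R]},
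\]
so that $\norm{\gamma_v}\le R$. Let $\theta=(\rho v,\gamma_v/(2R^3))$ for a uniform vertex $v$.

Fix a decorated edge $\{u,u'\}$ whose direction is in group $i$. Its ends have opposite parity, so $\ip{\gamma_u}{\psi_{u'}}=\ip{\gamma_{u'}}{\psi_u}=0$. By \eqref{eq:predict},
\[
\ip{\gamma_u}{\psi_u}\ge1-R\,r_i(u)\,g_i(r(u)_{<i},a_i),
\]
and likewise for $u'$. The two subtracted terms cancel, since the prefixes agree, $a_i=a_i'$, and $r_i(u')=-r_i(u)$. Thus $\ip{\gamma_u+\gamma_{u'}}{\psi}\ge1/R$. Keep only $v=u$ and $v=u'$ in the expectation. By the AM--GM inequality, it is at least
\[
2\cdot2^{-m}\exp\Big(\rho^2(m-1)-\frac{\rho^2m}2+\frac1{4R^4}-\frac1{8R^4}\Big)=\Lambda e^{2\Delta}.\qedhere
\]
\end{proof}

We now repeat the gadget $m$ times and use a random key to absorb the factor $\Lambda^m$. Put $U=2\rho m$ and $\Lambda_*=(\Lambda e^\Delta)^m$. A concatenation of $m$ points, or of $m$ vectors $\theta$ from Claim \ref{clm:edgeno}, has norm at most $U$. Choose an integer $\kappa=R^{O(1)}$ with
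\[
32U^4\Lambda_*\le2^\kappa\le128U^4\Lambda_*,
\]
and take a $(\kappa,2U)$-code. An accepted input $s$ describes a key $\omega$ and $m$ decorated edges, with points $p_1,\ldots,p_m$. Define
\[
t(s)\defeq\tfrac12\,c_\omega\otimes(p_1,\ldots,p_m).
\]
Let $\calV$ be the list given by Lemma \ref{lem:encode} with this $U$, with $D=R$, and with $P=2$. Here $B=1$.

\medskip
Suppose the instance is causal. Let $Y$ be a uniform sign times the concatenation of $m$ independent points from Claim \ref{clm:edgeyes}. By that claim and Hoeffding's lemma,
\[
\Psi(\theta)\defeq\E e^{\ip{\theta}{Y}}\le\min\big\{\Lambda_*e^{\norm\theta^2/2},\ e^{U^2\norm\theta^2/2}\big\}.
\]

\begin{claim}
For an independent uniform key $\omega$, we have $\sub(c_\omega\otimes Y)\le1$.
\end{claim}
\begin{proof}
Fix $\Theta$ and put $\eta=e^{\norm\Theta^2/2}-1$. If $\omega$ is not heavy for $\Theta$, then
\[
\Psi(\Theta^\top c_\omega)-1\le e^{\norm\Theta^2/8}-1\le\eta/4.
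\]
Every key satisfies $\Psi(\Theta^\top c_\omega)-1\le3U^2\Lambda_*\eta$. Indeed, if $\norm\Theta\le1/U$, the left side is at most $U^2\norm\Theta^2\le2U^2\eta$. Otherwise $\eta\ge1/(2U^2)$, and the left side is at most $\Lambda_*(1+\eta)\le3U^2\Lambda_*\eta$. Fewer than $8U^2$ keys are heavy, by Claim \ref{clm:heavy}. Therefore
\[
\E e^{\ip{\Theta}{c_\omega\otimes Y}}-1\le\frac\eta4+\frac{24U^4\Lambda_*}{2^\kappa}\,\eta\le\eta.\qedhere
\]
\end{proof}

By Lemma \ref{lem:encode}(a), some design has main block $\frac12c_\omega\otimes Y$ and zero check blocks. Hence $S(\calV)\le1/4$.

\medskip
Suppose now that the instance is predictive, and let $x$ be a design with $\sigma^2=\sub(Vx)\le1/3$. Let $w'$ be any check block of $Vx$. For an independent standard Gaussian $\xi\in\mathbb R^D$,
\[
\E e^{\norm{w'}^2/2}=\E e^{\ip{\xi}{w'}}\le\E e^{\norm\xi^2/6}=(3/2)^{D/2}.
\]
By Markov's inequality, this block fires with probability at most $(3/2)^{D/2}e^{-2D/9}\le e^{-D/60}$. There are $R^{O(1)}$ check blocks, so with probability at least $1/2$ none fires. On that event, Lemma \ref{lem:encode}(b) puts the main block $w$ within $1/U$ of $\pm t(s)$ for some accepted $s$.

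Let $\Theta=\pm c_{\omega'}\otimes(\theta_1,\ldots,\theta_m)$, with a uniform sign, a uniform key, and $m$ vectors from Claim \ref{clm:edgeno}, all independent of each other and of $x$. The sign and key match those of $\pm t(s)$ with probability $2^{-\kappa-1}$. Since $\norm\Theta\le U$, the error in $w$ changes $\ip{\Theta}{2w}$ by at most $2$. Thus
\[
\E_\Theta\E_x\,e^{\ip{\Theta}{2w}-\norm\Theta^2/2}\ge\frac12\cdot\frac{e^{-2}}{2^{\kappa+1}}\,(\Lambda e^{2\Delta})^m\ge\frac{e^{m\Delta-2}}{512U^4}\ge e,
\]
because $m\Delta\ge R/16$ and $U=R^{O(1)}$. The left side is at most $\E_\Theta\,e^{(4\sigma^2-1)\norm\Theta^2/2}$. It follows that $\sigma^2\ge1/4+1/(2U^2)$. Designs with $\sigma^2>1/3$ satisfy this as well, so $S(\calV)\ge1/4+1/(2U^2)$.

Finally, append zero vectors until $n^{-\delta}\le1/(2U^2)$. This does not change $S(\calV)$. The hardness in Theorem \ref{thm:main2} now follows from Lemma \ref{lem:transcript}.

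\section{Proof of the Upper Bounds and Corollary \ref{cor:sampler}}\label{sec:upper}

We reduce both objectives to exponentially many linear tests on the distribution of $x$. Consider either $\mom_q$ with inverse-polynomial or larger thresholds $a<a'$ such that $a'/a\ge1+\Omega(1)$, or $\sub$ with thresholds $a\in[1/4,2]$ and $a'=a+\eta$, where $\eta\le1$ is at least inverse-polynomial. Assume the thresholds can be computed to any precision in polynomial time. The \emph{value} of a random signing is the objective evaluated at its symmetrization.

\begin{claim}\label{clm:net}
There are a grid $\mathcal N$ of vectors with polynomial bit length, a nonnegative rational function $\Phi(\theta,x)$ computable in polynomial time, and an inverse-polynomial $\eta'>0$ such that the following holds for every random signing $x$. If its value is at most $a$, then $\max_{\theta\in\mathcal N}\E\Phi(\theta,x)\le1$. If its value is at least $a'$, then this maximum is at least $1+\eta'$.
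\end{claim}
\begin{proof}
For $\mom_q$, take $\Phi=\ip{\theta}{Vx}^q/a^{q/2}$. The map $\theta\mapsto\norm{\ip{\theta}{Vx}}_q$ is a seminorm. So its maximum on a $\gamma$-net of the unit ball is at least $1-\gamma$ times its maximum on the ball. A grid inside the ball that is a $\gamma$-net for a small constant $\gamma$ suffices.

For $\sub$, take $\Phi=e^{-a\norm\theta^2/2}\cosh\ip{\theta}{Vx}$. The first assertion is immediate. If the value is at least $a+\eta$, some $\theta$ satisfies
\[
\ln\E\cosh\ip{\theta}{Vx}>(a+\eta/2)\norm\theta^2/2.
\]
Since $\norm{Vx}\le n$, we have $\norm\theta\le8n$. Put $\tau=\eta/10$. If $\norm\theta\ge\tau$, then $\ln\E\Phi(\theta,x)=\Omega(\eta^3)$. Otherwise, stretch $\theta$ to a vector $\theta'$ of norm $\tau$. The ratio $(\E\cosh\ip{\theta}{Vx}-1)/\norm\theta^2$ is nondecreasing along rays, so
\[
\ln\E\Phi(\theta',x)\ge\ln\big(1+(a+\eta/2)\tau^2/2\big)-a\tau^2/2\ge\eta\tau^2/4-\tau^4=\Omega(\eta^3).
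\]
The function $\ln\E\Phi(\cdot,x)$ is $O(n)$-Lipschitz on the ball of radius $8n$. Hence a grid of inverse-polynomial mesh in this ball suffices.

In both cases $\Phi$ is at most exponential in a polynomial of the input length. Replacing it by a nonnegative rational lower approximation with exponentially small error preserves the gap.
\end{proof}

Symmetrization increases neither objective. So, to solve either gap problem, it suffices to approximate
\[
\min_\mu\ \max_{\theta\in\mathcal N}\ \sum_x\mu(x)\Phi(\theta,x)
\]
within a factor $1+\eta'/3$, where $\mu$ ranges over all distributions on $\{\pm1\}^n$. (Slightly narrowing the gap lets us assume that $\eps$ and $\delta$ are rational.) This is a packing linear program of exponential size whose entries are computable in polynomial time. Such programs can be approximated with work polynomial in their size and $1/\eta'$, and parallel time polynomial in the logarithm of their size and $1/\eta'$ \cite{LN93,You01}. As in \cite{FIKU08,Ito09}, the simulation of parallel time by space \cite{Bor77} gives a polynomial-space algorithm. Theorems \ref{thm:main1} and \ref{thm:main2} are now proved.

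\begin{proof}[Proof of Corollary \ref{cor:sampler}]
It suffices to treat rational $\eps$ and $\delta$. Suppose the first statement fails, and consider the gap problem of Theorem \ref{thm:main1} with $\eps/2$ in place of $\eps$. All but finitely many instances with $C_q\le q^{-2/\eps}$ have a succinct design of value at most $a=(1-\eps)q/e$. In instances on the other side of the gap, every random signing has value at least $a'=(1-\eps/2)q/e$.

By Claim \ref{clm:net}, we can separate the two cases by asking whether there exists a circuit of the allowed size such that, for all $\theta\in\mathcal N$, an estimate of $\E\Phi(\theta,x)$ within a factor $1+\eta'/4$ is at most $1+\eta'/4$. Here $x$ is the output of the circuit, and we may assume $\eta'\le1$. Up to a known denominator, this expectation is a $\#\mathrm P$ function. By Stockmeyer's theorem \cite{Sto85}, the estimate can be computed in deterministic polynomial time with a $\Sigma_2^p$ oracle. The question therefore lies in $\Sigma_4^p$, which gives $\mathrm{PSPACE}=\Sigma_4^p$.

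For the second statement, argue in the same way from Theorem \ref{thm:main2} with $\delta/2$ in place of $\delta$, taking $a=1/4+n^{-\delta}$ and $a'=1/4+n^{-\delta/2}$.
\end{proof}

\begin{thebibliography}{AGHP92}
\small

\bibitem[AGHP92]{AGHP92} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 1992.

\bibitem[BDGL18]{BDGL18} N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk blues. \emph{STOC}, 2018.

\bibitem[BGS98]{BGS98} M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.}, 1998.

\bibitem[BK22]{BK22} L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. \emph{SODA}, 2022.

\bibitem[Bor77]{Bor77} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.}, 1977.

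\bibitem[CNN11]{CNN11} M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. \emph{SODA}, 2011.

\bibitem[DGLN19]{DGLN19} D. Dadush, S. Garg, S. Lovett, and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory of Computing}, 2019.

\bibitem[FIKU08]{FIKU08} L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. \emph{Computational Complexity}, 2008.

\bibitem[GSZ26]{GSZ26} H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

\bibitem[HSSZ24]{HSSZ24} C. Harshaw, F. S\"avje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.}, 2024.

\bibitem[IKM09]{IKM09} T. Ito, H. Kobayashi, and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. \emph{CCC}, 2009.

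\bibitem[Ito09]{Ito09} T. Ito. Polynomial-space approximation of no-signaling provers. arXiv:0908.2363, 2009.

\bibitem[LN93]{LN93} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.

\bibitem[Man21]{Man21} P. Manurangsi. Linear discrepancy is $\Pi_2$-hard to approximate. \emph{Inform. Process. Lett.}, 2021.

\bibitem[NW94]{NW94} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 1994.

\bibitem[RZ25]{RZ25} A. B. Rao and P. Zhang. On distributional discrepancy for experimental design with general assignment probabilities. \emph{AISTATS}, 2025. arXiv:2411.02956.

\bibitem[SA90]{SA90} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 1990.

\bibitem[Sha92]{Sha92} A. Shamir. IP = PSPACE. \emph{J. ACM}, 1992.

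\bibitem[She92]{She92} A. Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 1992.

\bibitem[Sto85]{Sto85} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.}, 1985.

\bibitem[SZ22]{SZ22} D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. \emph{APPROX/RANDOM}, 2022.

\bibitem[Tre01]{Tre01} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM}, 2001.

\bibitem[You01]{You01} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.

\bibitem[Zha22]{Zha22} P. Zhang. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658, 2022.

\end{thebibliography}

\end{document}
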